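# Covariance reconstruction for spherically truncated log-concave distributions, and a characterization of ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix of a centered normal distribution can be reconstructed from that of its truncation to a concentric Euclidean ball. We ask what this reconstruction returns when the normal model is wrong. We show that if $\mathcal N_v(m,\Sigma)$ has an arbitrary mean and is multiplied by an arbitrary log-concave weight before the truncation, then the reconstruction still has a unique solution. This solution exceeds $\Sigma$ by at most a factor $5/3$ in any direction, and $5/3$ is the best constant valid in all dimensions. The proof rests on a sharp refinement of the Brascamp–Lieb covariance bound within a ball, which also determines all covariance matrices of log-concave densities on a ball. We then show that, in dimension $v\ge2$, centered ellipsoids are the only convex bodies around the origin for which such a reconstruction always exists. Along the way we find that ellipsoids are the only convex bodies on which the least-squares quadratic fit of every convex function is convex.

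## 1 Introduction

In 1963 Tallis [1] observed that truncating $X\sim\mathcal N_v(0,\Sigma)$ along one of its own level ellipsoids merely rescales its covariance matrix. Palombi, Toti and Filippini [2] took up the harder case of the ball

$$\mathcal B\equiv\mathcal B_v(\rho)=\{x\in\mathbb R^v:\ |x|^2\le\rho\},$$

and recovered $\Sigma$ from the truncated covariance matrix $\mathfrak S$ by a fixed point iteration. Its convergence relies on inequalities studied in ref. [3] and proved by Mukerjee and Ong [4]. Not every positive definite $\mathfrak S$ is an admissible input. The numerical experiments of ref. [2] indicate that a solution exists precisely when

$$\operatorname{tr}\mathfrak S+2\|\mathfrak S\|<\rho, \tag{1.1}$$

where $\|\mathfrak S\|$ is the largest eigenvalue. Under strong truncation the exact $\mathfrak S$ lies very close to the boundary of this region, so that sampling noise often destroys the solution [2, 5].

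In this paper we consider errors in the model instead. The ball may be off-center, unknown convex obstacles may remove part of the population, or the parent law may be log-concave without being normal. *Does the reconstruction still have a solution, and does that solution say anything about the parent law?* The work on truncated estimation known to us, including refs. [6, 7], takes the parent law to belong to the fitted family.

Given the effect of noise, one would expect a negative answer. We prove the opposite. Let $f$ be a density on $\mathcal B$ proportional to that of $\mathcal N_v(m,\Sigma)$ times a log-concave function, and let $\mathfrak S_f$ be its covariance matrix. Then $\mathfrak S_f$ is the truncated covariance matrix of exactly one centered law $\mathcal N_v(0,\Sigma_f)$, and

$$\Sigma_f\preceq\tfrac53\,\Sigma \tag{1.2}$$

in the positive semidefinite order. The constant cannot be lowered. Behind eq. (1.2) lies the inequality

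$$\mathfrak S_f^{-1}\ \succeq\ \frac35\,\Sigma^{-1}+\frac{2}{\rho-\mathbb E_f|X|^2}\,I, \tag{1.3}$$

in which neither constant can be increased. Moreover, for $v\ge2$ the existence statement fails for every convex body around the origin other than a centered ellipsoid.

Several known estimates are related to eq. (1.3). The Brascamp–Lieb inequality [8] gives $\mathfrak S_f^{-1}\succeq\Sigma^{-1}$, but takes no account of the ball. For uniform laws on convex subsets of $\mathcal B$, the chord-length isoperimetric bound of Kannan, Lovász and Simonovits [9] gives the second term with a smaller constant, whereas eq. (1.1) requires exactly 2. For even $f$, the second term alone can be read off with the right constant from the weighted Poincaré inequality of Cordero-Erausquin and Rotem [10, Theorem 4], on choosing the radial weight $\rho-|x|^2$. Eq. (1.3) needs no symmetry and adds the two effects. As for quadratic fits, den Hertog, de Klerk and Roos [11] showed that least squares on a finite design preserves convexity in one variable but need not do so in several. We determine all convex bodies on which it does.

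Sect. 2 presents two examples. In sect. 3 we fix the notation and verify eq. (1.1). Sect. 4 contains the proof of eq. (1.3), apart from a standard localization lemma, which is deferred to Appendix A. In sect. 5 we derive eq. (1.2), its optimality and a bound in the opposite direction. Sect. 6 deals with general convex bodies, and sect. 7 draws the conclusions.

## 2 Motivating examples

Both examples are variations on the particle beam experiment of ref. [2].

### 2.1 A misaligned beam in a circular pipeline

A Gaussian beam enters a circular pipeline with an unknown offset. It also crosses a slit, or an absorber whose thickness is a convex function of the transversal coordinates. The outgoing profile is then a normal density times a log-concave function. An experimenter who ignores these disturbances feeds its covariance matrix to the reconstruction.

The margin for error is small. For an undisturbed beam with $\Sigma=\lambda I$ and $\lambda\to\infty$, eq. (3.2) below gives

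$$\rho-\operatorname{tr}\mathfrak S-2\|\mathfrak S\|\ \sim\ \frac{2\rho^2}{(v+2)(v+4)\lambda}.$$

By contrast, in $v=2$ a thin slit along a diameter raises $\|\mathfrak S\|$ from about $\rho/4$ to about $\rho/3$. We shall see that the trace always drops enough to compensate.

### 2.2 A square pipeline

Now let the cross-section be $[-1,1]^2$. The least-squares quadratic fit of $|x_1-x_2|$ on this square is

$$\tfrac13+\tfrac12(x_1^2+x_2^2)-\tfrac65\,x_1x_2,$$

whose Hessian has the eigenvalue $-1/5$. Hence the fit of $V=|x_1-x_2|+|x|^2/20$ is not convex either. The profile $e^{-\varepsilon V}$ describes a centered Gaussian beam behind a weak absorber. By Lemma 6.1 below, for small $\varepsilon>0$ no centered normal law truncated to the square has the same covariance matrix.

## 3 Definitions and set-up

Let $K\subset\mathbb R^v$ be a convex body and $A\succeq0$. We denote by $\mathcal L_K(A)$ the set of probability densities

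$$f(x)=e^{-x^{\rm T}Ax/2}\,\phi(x),\qquad \phi\ \text{log-concave},\qquad \phi=0\ \text{outside }K .$$

Thus $\mathcal L_K(0)$ consists of all log-concave densities on $K$. The densities of sect. 1 form $\mathcal L_{\mathcal B}(\Sigma^{-1})$, since an offset only contributes a log-affine factor. We write $m_f$ and $\mathfrak S_f$ for the mean and covariance matrix of $f$. On the ball we also set

$$w(x)=\rho-|x|^2,\qquad W_f=\mathbb E_f[w].$$

We use three classical facts.

- **(F1)** Integrating a log-concave function over some of its variables yields a log-concave function [12].
- **(F2)** Weak limits of log-concave measures are log-concave. A log-concave measure is a point mass or has a log-concave density on the affine hull of its support [13].
- **(F3)** Let $\mathsf T$ be a polynomial map from $K$ to a Euclidean space, whose image lies in no affine hyperplane. The map sending $\vartheta$ to the mean of $\mathsf T$ under the density $\propto e^{\langle\vartheta,\mathsf T\rangle}\mathbb 1_K$ is a diffeomorphism of that space onto the interior of $\operatorname{conv}\mathsf T(K)$ [14, Theorem 3.6].

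### 3.1 The reconstructed precision matrix

For any symmetric matrix $P$, let $\nu_P$ be the density proportional to $e^{-x^{\rm T}Px/2}\mathbb 1_K$ and let $\Theta_K(P)$ be its covariance matrix. The admissible inputs of the reconstruction form the set

$$\mathcal G_K=\{\Theta_K(P):\ P\succ0\}.$$

Suppose $K=-K$. By (F3), $\Theta_K$ is a diffeomorphism from the symmetric matrices onto the interior $\mathcal M_K$ of $\operatorname{conv}\{xx^{\rm T}:x\in K\}$. Whenever $\mathfrak S_f\in\mathcal M_K$, we define

$$P_f=\Theta_K^{-1}(\mathfrak S_f).$$

The reconstruction has a solution if and only if $P_f\succ0$, and its unique solution is then $\Sigma_f=P_f^{-1}$. Since $\mathcal M_{\mathcal B}=\{\mathfrak S\succ0:\operatorname{tr}\mathfrak S<\rho\}$, the matrix $P_f$ is defined for every density on the ball.

### 3.2 Definition domain on the ball

The following tool is elementary. Integration by parts against a weight vanishing on the boundary is familiar from score matching [15], and the monotonicity argument follows ref. [4].

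**Proposition 3.1 (Eigenvalue identity).** *Let $P=\operatorname{diag}(p_1,\dots,p_v)$, so that $\Theta_{\mathcal B}(P)=\operatorname{diag}(\mu_1,\dots,\mu_v)$, and put $\mu_0=\rho-\sum_{k=1}^v\mu_k$. Then*

$$\frac1{\mu_k}-\frac2{\mu_0}=r_k\,p_k,\qquad r_k\equiv\frac{\mathbb E_{\nu_P}[wX_k^2]}{\mu_0\,\mu_k}>0 . \tag{3.1}$$

*If $P\succeq0$, then also $p_k\mu_k\le1$ and $r_k\le1$.*

*Proof.* Since $w$ vanishes on the sphere, the integral of $\partial_{x_k}(x_kw\,e^{-x^{\rm T}Px/2})$ over $\mathcal B$ is zero. This reads

$$\mu_0-2\mu_k=p_k\,\mathbb E_{\nu_P}[wX_k^2], \tag{3.2}$$

which is eq. (3.1). Without the factor $w$ the boundary term is positive, whence $p_k\mu_k\le1$.

Now let $P\succeq0$ and let $H(s)$ be the integral of $\exp(-\frac12\sum_{j\ne k}p_jy_j^2)$ over $\{y\in\mathbb R^{v-1}:|y|^2\le s\}$. For $v=1$, set $H=\mathbb 1_{[0,\infty)}$. The set $\{(y,s):|y|^2\le s\}$ is convex, so $H$ is log-concave by (F1). Therefore, for each $\tau\ge0$,

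$$\mathbb P[\,w\ge\tau\mid X_k^2=\rho-s\,]=H(s-\tau)/H(s)$$

is non-decreasing in $s$. Hence $\mathbb E[w\mid X_k^2]$ is non-increasing in $X_k^2$. This gives $\operatorname{cov}(w,X_k^2)\le0$, that is, $r_k\le1$. ∎

By rotational invariance, eq. (3.1) shows that $\mathcal G_{\mathcal B}$ consists exactly of the positive definite matrices satisfying eq. (1.1).

## 4 A covariance inequality within the ball

We first treat one dimension and then reduce the general case to it.

### 4.1 The one-dimensional case

**Lemma 4.1 (Variance on a chord).** *Let $T$ have density $f(t)=e^{-at^2/2}\phi(t)$ on $[-\ell,\ell]$, with $a\ge0$ and $\phi$ log-concave. Put $\sigma^2=\operatorname{var}T$ and $W=\ell^2-\mathbb E[T^2]$. Then*

$$F\equiv\frac1{\sigma^2}-\frac2W\ \ge\ \frac35\,a .$$

*Moreover, $F=0$ only if $T$ is uniform on $[-\ell,\ell]$.*

*Proof.* By scaling and reflection we may assume $\ell=1$ and $m\equiv\mathbb E[T]\ge0$. For every $c\ge0$ there is a unique $b=b(c)$ such that the density

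$$g_c(t)\propto e^{-ct^2/2+bt},\qquad -1\le t\le1,$$

has mean $m$. We have $b\ge0$, and $b(c)$ is smooth by the implicit function theorem.

*Step 1: reduction to $g_a$.* We use the classical two-crossing argument. Suppose $f$ differs from $g_a$ on a set of positive measure. Since $f/g_a$ is log-concave, $\{f>g_a\}$ is an interval, with endpoints $t_1<t_2$. Hence

$$\int(t-t_1)(t-t_2)\,(f-g_a)\,{\rm d}t<0 .$$

The two densities have the same mean, so $f$ has the smaller variance. As $W=1-m^2-\sigma^2$, the quantity $F$ is strictly decreasing in $\sigma^2$ at fixed $m$. It therefore suffices to treat the densities $g_c$. From now on $\mathbb E$, $\sigma^2$, $W$ and $F=F(c)$ refer to $g_c$.

*Step 2: an identity for $F$.* Let $z=t-m$, and let $q$ be the monic quadratic polynomial orthogonal to $1$ and $t$ under $g_c$. Set

$$\kappa=\mathbb E[q^2],\qquad \gamma=\frac{\operatorname{cov}(T,T^2)}{\sigma^2},\qquad \beta=(1-m)^2g_c(1)-(1+m)^2g_c(-1).$$

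The orthogonal expansion of $1-t^2$ is $W-\gamma z-q$. With $U=ct-b=-g_c'/g_c$, integration by parts gives

$$\mathbb E[z^2U]=-\beta,\qquad \mathbb E[(1-T^2)\,zU]=W-2\sigma^2 .$$

Orthogonality gives $\mathbb E[zU]=c\sigma^2$ and $\mathbb E[qzU]=c\kappa$. Inserting the expansion, we obtain $W-2\sigma^2=cW\sigma^2+\gamma\beta-c\kappa$, that is,

$$F=c\,(1-\theta)+\frac{\gamma\beta}{W\sigma^2},\qquad \theta\equiv\frac{\kappa}{W\sigma^2}. \tag{4.1}$$

*Step 3: the sign of $\gamma\beta$.* If $b=0$, then $\gamma=\beta=0$. Let $b>0$. Whatever the quadratic coefficient, $\mathbb E[T\mid |T|]=|T|\tanh(b|T|)$ is increasing in $|T|$. Thus $\operatorname{cov}(T,T^2)>0$, and in particular $\gamma>0$.

If $c$ is varied at fixed $b$, the derivative of the mean is $-\frac12\operatorname{cov}(T,T^2)<0$. Comparison with $c=0$ yields

$$m\le\coth b-\frac1b<\coth b-\frac1{\sinh b}=\tanh\frac b2 .$$

Hence $(1+m)^2/(1-m)^2<e^{2b}=g_c(1)/g_c(-1)$, which means $\beta>0$.

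*Step 4: a differential inequality.* We now vary $c$ at fixed mean. The function $\partial_c\log g_c$ is a quadratic polynomial with leading coefficient $-\frac12$. It is orthogonal to $1$ and $t$, because mass and mean are constant. It therefore equals $-q/2$, so that ${\rm d}\sigma^2/{\rm d}c=-\kappa/2$ and

$$F'=\frac\kappa2\Big(\frac1{\sigma^4}+\frac2{W^2}\Big)=\frac\theta2\Big(\frac W{\sigma^2}+\frac{2\sigma^2}W\Big)>0 .$$

By eq. (4.1), $F(0)\ge0$. Hence $F\ge0$ for all $c$, that is, $W/\sigma^2\ge2$. Since $y+2/y\ge3$ for $y\ge2$, we get $F'\ge\frac32\theta$. Eq. (4.1) now gives $F\ge c\,(1-\frac23F')$, or equivalently

$$\big(c^{3/2}F\big)'\ge\tfrac32\,c^{3/2}.$$

Integrating from $0$ to $a$ proves $F(a)\ge\frac35a$.

Finally, suppose $F=0$ for the original density. Then $a=0$, Step 1 forces $f=g_0$, and Steps 2 and 3 force $b=0$. ∎

### 4.2 Arbitrary dimension

We need the following form of the localization method of Payne and Weinberger [16], Gromov and Milman [17], and Lovász and Simonovits [18].

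**Lemma 4.2 (Needle decomposition).** *Let $f\in\mathcal L_{\mathcal B}(A)$ and let $h$ be continuous with $\mathbb E_f[h]=0$. Then $f\,{\rm d}x$ is the average of a random probability measure $\eta$ on $\mathcal B$ such that, almost surely,*

*i) $\int h\,{\rm d}\eta=0$;*

*ii) either $\eta$ is a point mass, or it lives on a segment on which $e^{x^{\rm T}Ax/2}\eta$ has a log-concave density.*

We call $f$ *flat along* a unit vector $u$ if it agrees almost everywhere on $\mathcal B$ with a function of the projection of $x$ onto $u^\perp$.

**Theorem 4.1 (Covariance inequality).** *Every $f\in\mathcal L_{\mathcal B}(A)$ satisfies*

$$\mathfrak S_f^{-1}\ \succeq\ \frac35A+\frac2{W_f}\,I . \tag{4.2}$$

*For a unit vector $u$, one has $2u^{\rm T}\mathfrak S_fu=W_f$ if and only if $f$ is flat along $u$.*

*Proof.* Let $C$ be the right-hand side of eq. (4.2). Fix $u\in\mathbb R^v$, put $y=C^{-1}u$, and apply Lemma 4.2 to $h(x)=u^{\rm T}(x-m_f)$. Write $W_\eta=\int w\,{\rm d}\eta$.

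If $\eta$ is not a point mass, parametrize its line as $x_0+te$, with $|e|=1$ and $x_0\perp e$. On this line $w=\ell^2-t^2$, where $2\ell$ is the length of the chord. Lemma 4.1 applies with $a=e^{\rm T}Ae$, so the variance $\sigma_\eta^2$ of $t$ obeys

$$\sigma_\eta^2\,\Big(\frac35a+\frac2{W_\eta}\Big)\le1 .$$

By the Cauchy–Schwarz inequality,

$$(u^{\rm T}e)^2=\Big(\frac35\,y^{\rm T}Ae+\frac2{W_f}\,y^{\rm T}e\Big)^2\le\Big(\frac35a+\frac2{W_\eta}\Big)\Big(\frac35\,y^{\rm T}Ay+\frac{2W_\eta}{W_f^2}\,|y|^2\Big).$$

Since $h$ has zero mean under $\eta$, it follows that

$$\int h^2\,{\rm d}\eta=(u^{\rm T}e)^2\sigma_\eta^2\le\frac35\,y^{\rm T}Ay+\frac{2W_\eta}{W_f^2}\,|y|^2 .$$

The resulting bound also holds for a point mass, for which $\int h^2{\rm d}\eta=0$. The average of $W_\eta$ is $W_f$. Averaging therefore gives $u^{\rm T}\mathfrak S_fu\le y^{\rm T}Cy=u^{\rm T}C^{-1}u$, which proves eq. (4.2).

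Now let $|u|=1$. Lemma 4.1 gives $2\int h^2{\rm d}\eta\le W_\eta$. If $2u^{\rm T}\mathfrak S_fu=W_f$, this must be an equality almost surely. Then $\eta$ is either a point mass on the sphere or the uniform law on a full chord parallel to $u$. The first alternative has probability zero, because $f\,{\rm d}x$ does not charge the sphere. So $f$ is a mixture of uniform laws on such chords, and is flat along $u$. Conversely, if $f$ is flat along $u$, then $u^{\rm T}m_f=0$, and the equality follows chord by chord from $\int_{-\ell}^\ell(\ell^2-3t^2)\,{\rm d}t=0$. ∎

**Remark 4.1.** The uniform density shows that the constant 2 is optimal. For the constant $3/5$, let $p_2,\dots,p_v\to\infty$ and then $p_1\to0$ in eq. (3.1). The law tends to the uniform one on a diameter, and $r_1\to\frac{2/15}{(2/3)(1/3)}=\frac35$.

## 5 Reconstruction under a log-concave disturbance

### 5.1 Existence and maximal inflation

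**Theorem 5.1 (Reconstruction).** *Every $f\in\mathcal L_{\mathcal B}(A)$ satisfies $P_f\succeq\frac35A$. In particular, if $A=\Sigma^{-1}\succ0$, the reconstruction has a unique solution and $\Sigma_f\preceq\frac53\Sigma$. For a general log-concave density $f$ on $\mathcal B$, the solution fails to exist if and only if $m_f=0$ and $f$ is flat along some direction.*

*Proof.* Put $\mu_0=\rho-\operatorname{tr}\mathfrak S_f=W_f+|m_f|^2$. By Theorem 4.1,

$$\mathfrak S_f^{-1}-\frac2{\mu_0}I\ \succeq\ \mathfrak S_f^{-1}-\frac2{W_f}I\ \succeq\ \frac35A\ \succeq\ 0 .$$

By Proposition 3.1, in an eigenbasis of $P_f$ the leftmost matrix is diagonal with entries $r_kp_k$. Hence $P_f\succeq0$. This implies $r_k\le1$, so $P_f$ dominates the leftmost matrix.

Finally, $P_f$ is singular exactly when $2u^{\rm T}\mathfrak S_fu=W_f+|m_f|^2$ for some unit vector $u$. By Theorem 4.1 this means that $m_f=0$ and $f$ is flat along $u$. ∎

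Since $\nu_P$ is itself log-concave for $P\succeq0$, Theorem 5.1 and eq. (3.1) give the following.

**Corollary 5.1.** *The covariance matrices of log-concave densities on $\mathcal B_v(\rho)$ are exactly the matrices $\mathfrak S\succ0$ with $\operatorname{tr}\mathfrak S+2\|\mathfrak S\|\le\rho$.*

Covariance matrices are invariant under translations. Theorem 5.1 thus applies to a normal law truncated to any convex body of circumradius at most $\sqrt\rho$, wherever that body is located.

### 5.2 Optimality of the factor 5/3

The proof above chains two estimates, eq. (4.2) and $r_k\le1$. In high dimension, a cylindrical obstacle nearly saturates both.

**Proposition 5.1 (Optimality).** *For every $c<5/3$ there are $v$, $\rho$, $\lambda$ and a symmetric convex body $D\subset\mathcal B_v(\rho)$ such that the truncation $f$ of $\mathcal N_v(0,\lambda I)$ to $D$ has $\|\Sigma_f\|>c\lambda$.*

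*Proof.* Take an integer $n>\delta>0$, and set $v=2n+3$ and $\rho=n$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{2n+2}$ and $s=n-|y|^2$. Let

$$D=\{x\in\mathcal B:\ s\ge\delta\},\qquad f_\varepsilon\propto e^{-\varepsilon|x|^2/2}\,\mathbb 1_D,\qquad\varepsilon\ge0 .$$

By symmetry and uniqueness, $P_{f_\varepsilon}=\operatorname{diag}(p_\varepsilon,2\zeta_\varepsilon,\dots,2\zeta_\varepsilon)$, and this matrix is continuous in $\varepsilon$. Let $\mathbb E_\varepsilon$ and $\widehat{\mathbb E}_\varepsilon$ denote expectations under $f_\varepsilon$ and $\nu_{P_{f_\varepsilon}}$.

The body $D$ is a union of full chords of $\mathcal B$ in the direction of $t$. Hence the integration by parts leading to eq. (3.2) applies in that direction to both densities. They have the same second moments, so

$$\varepsilon\,\mathbb E_\varepsilon[wt^2]=p_\varepsilon\,\widehat{\mathbb E}_\varepsilon[wt^2].$$

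In particular $p_0=0$. At $\varepsilon=0$, under both laws, $t$ is uniform on $[-\sqrt s,\sqrt s]$ given $y$, and $wt^2$ has conditional mean $2s^2/15$. The inflation factor in the direction of $t$ therefore satisfies

$$\lim_{\varepsilon\to0}\frac{\varepsilon}{p_\varepsilon}=\frac{\widehat{\mathbb E}_0[s^2]}{\mathbb E_0[s^2]},\qquad\text{while}\qquad\widehat{\mathbb E}_0[s]=\mathbb E_0[s]. \tag{5.1}$$

Under $\mathbb E_0$ and $\widehat{\mathbb E}_0$, the densities of $s$ are proportional respectively to

$$s^{1/2}(1-s/n)^n\,\mathbb 1_{[\delta,n]},\qquad s^{1/2}(1-s/n)^n\,e^{\zeta s}\,\mathbb 1_{[0,n]}\quad\text{with }\zeta=\zeta_0 .$$

Let $n\to\infty$ at fixed $\delta$. The bound $(1-s/n)^n\le e^{-s}$ allows dominated convergence. The first two moments of the first density tend to those of the density $\propto s^{1/2}e^{-s}\mathbb 1_{[\delta,\infty)}$, which we call $m_1$ and $m_2$. For fixed $\zeta<1$, those of the second tend to

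$$\frac{3}{2(1-\zeta)},\qquad\frac{15}{4(1-\zeta)^2}.$$

For each $n$, both moments of the second density increase with $\zeta$. The equality of the means thus forces $\zeta_0\to1-3/(2m_1)$, and then $\widehat{\mathbb E}_0[s^2]\to\frac53m_1^2$. The ratio in eq. (5.1) tends to $\frac53\,m_1^2/m_2$. As $\delta\to\infty$ we have $m_1\sim\delta$ and $m_2\sim\delta^2$, so this tends to $5/3$. It remains to take $\lambda=1/\varepsilon$. ∎

### 5.3 A bound in the opposite direction

Obstacles can make $\Sigma_f$ arbitrarily small. This cannot happen for a centered profile of bounded curvature.

**Proposition 5.2 (Two-sided bound).** *Let $f=e^{-V}$ be a density on $\mathcal B$ with $m_f=0$, $V\in C^2(\mathcal B)$ and $0\preceq A\preceq\nabla^2V\preceq A'$. Then*

$$\tfrac35\,A\ \preceq\ P_f\ \preceq\ \tfrac{50}{21}\,A' .$$

*Proof.* The lower bound is Theorem 5.1. For the upper one we use a weighted Cramér–Rao argument. Write $W=W_f$ and $\mathfrak S=\mathfrak S_f$. Fix $y\in\mathbb R^v$ and put $J=w\,\partial_yV+2y^{\rm T}x$, where $\partial_y$ is the derivative along $y$. Integration by parts gives $\mathbb E_f[gJ]=\mathbb E_f[w\,\partial_yg]$ for $g\in C^1(\mathcal B)$. Taking $g=J$ and then $g=y^{\rm T}x$, we obtain

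$$\mathbb E_f[J^2]=\mathbb E_f[w^2\partial_y^2V]-2\,\mathbb E_f[w\,(y^{\rm T}X)\,\partial_yV]+2W|y|^2=\mathbb E_f[w^2\partial_y^2V]+4\,y^{\rm T}\mathfrak Sy .$$

The choice $g=y^{\rm T}\mathfrak S^{-1}x$ and the Cauchy–Schwarz inequality give $W^2\,y^{\rm T}\mathfrak S^{-1}y\le\mathbb E_f[J^2]$.

By (F1), the function $G(\tau)=\mathbb P_f[w\ge\tau]$ is log-concave. Since $G(0)=1$, we have $G(\tau+\tau')\le G(\tau)G(\tau')$. Integrating over $\tau,\tau'\ge0$ yields $\mathbb E_f[w^2]\le2W^2$. Altogether,

$$\mathfrak S^{-1}-\frac4{W^2}\,\mathfrak S\ \preceq\ 2A' . \tag{5.2}$$

Here $W=\mu_0$. By eq. (3.1), in an eigenbasis of $P_f$ the left-hand side is diagonal with entries $r_k(1+\xi_k)\,p_k$, where $\xi_k=2\mu_k/\mu_0\le1$. Suppose $p_k>0$. Theorem 4.1 applied to $\nu_{P_f}$ gives $r_k\ge3/5$, while Proposition 3.1 gives $r_k=(1-\xi_k)/(p_k\mu_k)\ge1-\xi_k$. Using the first bound for $\xi_k\ge2/5$ and the second otherwise, we find $r_k(1+\xi_k)\ge21/25$. Eq. (5.2) then gives $\frac{21}{25}P_f\preceq2A'$. ∎

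## 6 Truncation to a general convex body

Throughout this section $v\ge2$.

### 6.1 Least-squares quadratic fits

For $b\in\mathbb R^v$, let $\omega_b$ be the density proportional to $e^{b^{\rm T}x}\mathbb 1_K$. Let $\Pi_b$ be the orthogonal projection of $L^2(\omega_b)$ onto the polynomials of degree at most two. The linearization of the reconstruction is such a projection.

**Lemma 6.1 (Linearization).** *Let $K=-K$, let $V$ be continuous on $K$, and let $f_\varepsilon\propto e^{-\varepsilon V}\mathbb 1_K$. Then $P_{f_\varepsilon}=\varepsilon\,\nabla^2\Pi_0V+O(\varepsilon^2)$.*

*Proof.* By (F3), $P_{f_\varepsilon}$ is defined and smooth near $\varepsilon=0$, where it vanishes. Let $\dot P$ be its derivative there. The mean of $f_\varepsilon$ is $O(\varepsilon)$, so it does not affect the covariance at first order. Differentiating $\Theta_K(P_{f_\varepsilon})=\mathfrak S_{f_\varepsilon}$ shows that $V-\frac12x^{\rm T}\dot Px$ is uncorrelated with every $x_ix_j$ under $\omega_0$. By parity, so are the affine functions. Hence $\Pi_0V-\frac12x^{\rm T}\dot Px$ is affine. ∎

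**Theorem 6.1 (Convexity of quadratic fits).** *Let $K$ be any convex body. The polynomial $\Pi_bV$ is convex for every continuous convex $V$ on $K$ if and only if $b=0$ and $K$ is an ellipsoid.*

*Proof.* For the ball and $b=0$, the property follows from Lemma 6.1 and Theorem 5.1. It extends to ellipsoids by affine invariance.

Conversely, assume that $\Pi_b$ preserves convexity. By the Riesz representation theorem there is a symmetric matrix $N(x)$ of polynomials of degree at most two such that $\nabla^2\Pi_bV=\int VN\omega_b\,{\rm d}x$ for all $V$. In particular,

$$\int N\omega_b\,{\rm d}x=0,\qquad\int(\xi^{\rm T}x)^2N\omega_b\,{\rm d}x=2\,\xi\xi^{\rm T}\qquad(\xi\in\mathbb R^v). \tag{6.1}$$

*Step 1: $N\omega_b$ is a Hessian.* Let $V$ be $\cos(\xi^{\rm T}x)$ or $\sin(\xi^{\rm T}x)$. Both functions $\frac12(\xi^{\rm T}x)^2\pm V$ are convex, so

$$-\xi\xi^{\rm T}\preceq\nabla^2\Pi_bV\preceq\xi\xi^{\rm T}.$$

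A symmetric matrix between these bounds is a multiple of $\xi\xi^{\rm T}$. Hence the Fourier transform of $N\omega_b$ at $\xi$ is a multiple of $\xi\xi^{\rm T}$, which implies

$$\partial_k(N_{ij}\omega_b)=\partial_i(N_{kj}\omega_b)$$

as distributions on $\mathbb R^v$. By the Poincaré lemma there are functions $\psi_j$ with $\partial_i\psi_j=N_{ij}\omega_b$. They are Lipschitz, and constant on the connected set $\mathbb R^v\setminus K$. We normalize them to vanish there. Since $N$ is symmetric, the same argument gives $\Psi\in C^1(\mathbb R^v)$ with

$$\nabla^2\Psi=N\omega_b,\qquad\Psi=0\ \text{ outside }K .$$

*Step 2: $b=0$.* Otherwise, rotate the coordinates so that $b=(b_1,0,\dots,0)$ with $b_1\ne0$. Inside $K$, the identity $\partial_1^2\partial_2^2\Psi=\partial_2^2\partial_1^2\Psi$ reads

$$(\partial_1+b_1)^2N_{22}=\partial_2^2N_{11}.$$

The right-hand side is constant, and $(\partial_1+b_1)^2$ preserves the degree of polynomials. So $N_{22}$ is constant. The first identity in eq. (6.1) then forces $N_{22}=0$, contradicting the second.

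*Step 3: $K$ is an ellipsoid.* Since $b=0$, the function $\Psi$ agrees on $K$ with a non-zero polynomial of degree at most four. This polynomial vanishes on $\partial K$ together with its gradient. Move the origin to an interior point where $\Psi\ne0$, and write $\Psi/\Psi(0)=1+\Psi_1+\dots+\Psi_4$ in homogeneous parts.

A line $\{te\}$ with $|e|=1$ meets $\partial K$ at $t_-<0<t_+$, and both are double zeros. Consequently

$$\Psi(te)/\Psi(0)=\big[(1-t/t_-)(1-t/t_+)\big]^2,\qquad t_-\le t\le t_+ .$$

Comparing the coefficients of $t$ and $t^2$ gives

$$(1-t/t_-)(1-t/t_+)=Q(te),\qquad Q\equiv1+\tfrac12\Psi_1+\tfrac12\Psi_2-\tfrac18\Psi_1^2 .$$

Thus $K=\{Q\ge0\}$. The quadratic part of $Q$ takes the value $1/(t_-t_+)<0$ at each $e$, so $K$ is an ellipsoid. ∎

### 6.2 Characterization of the centered ellipsoids

**Theorem 6.2 (Rigidity).** *Let $K$ be a convex body with the origin in its interior. The following are equivalent:*

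*i) $K$ is an ellipsoid centered at the origin;*

*ii) $\mathfrak S_f\in\mathcal G_K$ for all $A\succ0$ and all $f\in\mathcal L_K(A)$;*

*iii) $\mathfrak S_f$ lies in the closure of $\mathcal G_K$ for every log-concave density $f$ on $K$.*

*Proof.* Theorem 5.1 and a linear change of variables show that i) implies ii). Multiplying $f$ by $e^{-\varepsilon|x|^2}$ and letting $\varepsilon\to0$ shows that ii) implies iii). Assume iii).

*Step 1: every chord through the origin is longest in its direction.* Consider a chord of length $L>0$ parallel to a unit vector $u$. Let $Y$ be uniform on the chord and $Y'$ uniform on $K$, independently. By (F1), $(1-\varepsilon)Y+\varepsilon Y'$ has a log-concave density on $K$. Letting $\varepsilon\to0$ and using iii), we find $P_j\succ0$ with

$$\Theta_K(P_j)\to\frac{L^2}{12}\,uu^{\rm T}.$$

Along a subsequence, $\nu_{P_j}$ converges weakly to a log-concave measure $\nu$ with this covariance matrix. In particular, $\nu$ lives on a line parallel to $u$.

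The densities satisfy $\nu_{P_j}(2x)\le\nu_{P_j}(x)$. Changing variables and passing to the limit, we get

$$\int g(x/2)\,{\rm d}\nu(x)\le2^v\int g\,{\rm d}\nu$$

for all continuous $g\ge0$. The support of $\nu$ is therefore stable under $x\mapsto x/2$, and so contains the origin. Hence $\nu$ lives on the chord $K\cap\mathbb Ru$, whose length we call $L_0$. By (F2) and Lemma 4.1, its variance along $u$ is at most $L_0^2/12$. Thus $L\le L_0$.

*Step 2: $K=-K$.* This consequence of Step 1 goes back to Hammer [19]; we include a proof. Let $x_+$ and $x_-$ be the endpoints of a chord through the origin. By Step 1, $x_+-x_-$ lies on the boundary of $K-K$. If $n$ is an outer normal to $K-K$ there, then $\pm n$ is an outer normal to $K$ at $x_\pm$.

Let $\|\cdot\|_K$ be the gauge of $K$. It follows that $\|x\|_K$ and $\|-x\|_K$ have parallel gradients wherever both are differentiable. By Euler's identity, their logarithms have equal gradients there. The locally Lipschitz function $\log(\|x\|_K/\|-x\|_K)$ is thus constant on the connected set $\mathbb R^v\setminus\{0\}$. Being odd, it vanishes.

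*Step 3: conclusion.* Since $K=-K$, the map $\Theta_K^{-1}$ is continuous on $\mathcal M_K$. Let $V$ be continuous and convex on $K$, and let $f_\varepsilon\propto e^{-\varepsilon V}\mathbb 1_K$. By iii), $P_{f_\varepsilon}\succeq0$ for small $\varepsilon>0$. Lemma 6.1 shows that $\Pi_0V$ is convex, and Theorem 6.1 shows that $K$ is an ellipsoid. ∎

### 6.3 Fitting the mean as well

For a misaligned beam it may seem safer to fit the mean together with the covariance. However, existence is then lost, even on the ball.

**Corollary 6.1.** *For every convex body $K$ there are $A\succ0$ and $f\in\mathcal L_K(A)$ such that no $\mathcal N_v(m,\Sigma)$ truncated to $K$ has both the mean and the covariance matrix of $f$.*

*Proof.* Fix $b\ne0$. Theorem 6.1 provides a convex $V$ such that $\nabla^2\Pi_bV$ has a negative eigenvalue. This persists if we add a small positive multiple of $|x|^2$ to $V$. After doing so, $f_\varepsilon\propto e^{-\varepsilon V}\omega_b$ belongs, for each $\varepsilon>0$, to some $\mathcal L_K(A)$ with $A\succ0$.

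By (F3) with $\mathsf T=(x,xx^{\rm T})$, exactly one density $\propto e^{-Q_\varepsilon}\omega_b$ with $\deg Q_\varepsilon\le2$ and $Q_\varepsilon(0)=0$ has the first and second moments of $f_\varepsilon$. Differentiating at $\varepsilon=0$ gives $\nabla^2Q_\varepsilon=\varepsilon\nabla^2\Pi_bV+O(\varepsilon^2)$. For small $\varepsilon>0$ this matrix has a negative eigenvalue, so the matching density is not a truncated normal one. ∎

## 7 Conclusions

The region (1.1) was found numerically for normal laws. We have shown that, up to its boundary, it is the set of covariance matrices of all log-concave densities on the ball. Offsets, convex obstacles and log-concave absorption therefore never prevent the reconstruction of a normal law, however strong the truncation. They inflate its output by at most the sharp factor $5/3$. In dimension $v\ge2$, guaranteed existence singles out the centered ellipsoids, and it is lost on every convex body once the mean is fitted too.

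These statements concern exact covariance matrices, so they do not remove the failures caused by sampling noise. Two constants remain undetermined. We do not know the best inflation factor in a fixed dimension $v\ge2$, and we do not claim that the constant $50/21$ in Proposition 5.2 is optimal.

## Appendix A. Proof of Lemma 4.2

For $v=1$ take $\eta=f\,{\rm d}x$. For $v\ge2$, let $E_1,E_2,\dots$ enumerate the affine subspaces of codimension two defined by rational equations. Starting from the single cell $\mathcal B$, we build nested finite partitions into compact convex cells, on each of which $hf$ has zero integral. Sets of zero $f$-mass are ignored.

At stage $j$, consider a cell $D$ and rotate about $E_j$ a half-space whose boundary contains $E_j$. The integral of $hf$ over the part of $D$ in the half-space varies continuously, and turns into its opposite after half a turn. It therefore vanishes in some position, and we split $D$ there.

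Let $X\sim f$, let $D_j$ be the cell of stage $j$ containing $X$, and let $\eta_j$ be the law $f$ conditioned on $D_j$. For continuous $g$, the sequence $\int g\,{\rm d}\eta_j$ is a bounded martingale. Using a countable dense set of such $g$, we see that $\eta_j$ almost surely converges weakly to a probability measure $\eta$. Its average is $f\,{\rm d}x$, and $\int h\,{\rm d}\eta=0$. By (F2), $e^{x^{\rm T}Ax/2}\eta$ is log-concave.

The measure $\eta$ lives on the convex set $\bigcap_jD_j$. Suppose this set contained a two-dimensional disc. Some $E_j$ would meet the plane of the disc in exactly one point, interior to the disc. Every hyperplane containing $E_j$ would then have points of the disc strictly on both sides. This is impossible, since $D_j$ lies on one side of such a hyperplane. Hence $\bigcap_jD_j$ is a segment or a point, and (F2) gives property ii). ∎
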